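\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\GC}{\mathcal{C}}
\newcommand{\FC}{\mathcal{FC}}
\newcommand{\Hard}{\mathcal{H}}
\newcommand{\Soft}{\mathcal{S}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Universal Approximation of Generalized Convex Gradients\\ without Semiconvexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized convex functions (GCFs) can be modeled by a maximum, or a log-sum-exp, of finitely many shifted sections of a kernel. These layers are known to approximate gradients when the sections are equi-semiconvex, an assumption that already excludes the distance cost of optimal transport. We show (Theorem~\ref{thm:soft}) that the log-sum-exp layer approximates every GCF together with its gradient for every semialgebraic, or more generally definable, Lipschitz kernel. The same holds for every Lipschitz cost $c(x-y)$ when the support points range over a convex body. For definable kernels we also give a necessary and sufficient condition for the max layer to have this property on every compact definable support set (Theorem~\ref{thm:hard}). Finally, we construct a Lipschitz kernel for which both layers fail at every width and temperature (Theorem~\ref{thm:counter}).
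\end{abstract}

\section{Introduction}

This paper asks which kernels allow the gradient of a generalized convex function (GCF) to be represented by a finite layer. We find that the answer for the log-sum-exp layer differs from the answer for the max layer, and that neither requires a curvature bound.

A GCF is an upper envelope $f(x)=\sup_{y}\{\Phi(x,y)-g(y)\}$, where the kernel $\Phi$ is fixed by the application and $g$ is arbitrary. Kantorovich potentials and indirect utilities have this form. \citet{nehzati} models them by keeping finitely many branches $\Phi(\cdot,y^i)-p_i$ and aggregating these by a maximum (the \emph{hard layer}) or by log-sum-exp (the \emph{soft layer}). Both layers approximate the values of every GCF whenever $\Phi$ is Lipschitz. The results for gradients, Theorems~4.10 and~4.11 of that paper, assume in addition that the sections $\Phi(\cdot,y)$ are semiconvex with a common constant.

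That assumption rules out downward kinks. It therefore fails for norm costs, for valuations with satiation, and for many kernels given by ReLU networks. It also fails for the differentiable costs $|x-y|^\alpha$ with $1<\alpha<2$. For kernels with downward kinks, uniform convergence of GCFs need not imply convergence of gradients, so the approximants have to be constructed with their gradients in mind. Our goal is to give such a construction and to find its limits.

\paragraph{Contributions.} Call a layer \emph{universal} if it approximates every GCF uniformly and, at the same time, its gradient in $L^1$. We prove the following.
\begin{itemize}
\setlength{\itemsep}{1pt}
\item The soft layer is universal for every definable Lipschitz kernel, and for every Lipschitz cost $c(x-y)$ on a convex body. The target GCF need not be definable.
\item For a definable kernel, the hard layer is universal on every compact definable support set if and only if, at almost every $x$, every supergradient of every section is a limit of gradients of that section.
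\item Without definability, both layers are universal as soon as each section is Clarke regular. No common modulus is needed.
\item For some Lipschitz kernel on $[0,1]^2$, neither layer is universal. Thus the structural assumptions cannot all be dropped.
\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:background} collects the tools we use. The results are stated in Section~\ref{sec:method} and illustrated in Section~\ref{sec:applications}. Section~\ref{sec:conclusion} lists what remains open. All proofs are in the appendix.

\section{Related Work}\label{sec:related}

For the inner-product kernel, the two layers are the max-affine and log-sum-exp models. \citet{calafiore} prove that log-sum-exp networks approximate convex functions, and \citet{chaudhari} treat their gradients. In max-plus numerical analysis, \citet{akian} approximate semiconvex and Lipschitz functions in the uniform norm by envelopes of quadratics and of cones.

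The closest work is \citet{nehzati}, from which we take the layers and the question. Several later papers prove gradient results in neighboring settings. \citet{kunisch} approximate semiconcave functions in $W^{1,p}$ by smoothed minima of $C^2$ functions. \citet{park} obtain the rate $n^{-1/d}$ in $W^{1,p}$, with $n$ branches, for $C^{1,1}$ convex and semiconvex targets. \citet{micheli} approximate transport maps for the squared Riemannian distance through $c$-transforms of networks. A one-sided curvature bound is available in each of these results. Our kernels have none, and our targets can be arbitrary $1$-Lipschitz functions.

A second literature smooths a given value function by a log-integral-exp and studies limits of the gradients. \citet{lin} and \citet{le} assume a differentiable objective, while \citet{alcantara} first replace a nonsmooth objective by a smooth one. We use the same integral in one step of the proof. We cannot smooth the kernel, however, because the layer must be built from its sections.

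On the geometric side we rely on the projection formula of \citet{bdls}. Stratifications have been applied to definable value functions by \citet{pauwels} and to gradients of definable families by \citet{schechtman}. Those results concern definable objectives, whereas $\Phi(x,y)-g(y)$ is not definable for general $g$. We bridge this gap with the quadratic regularization of \citet{moreau}, in the form of the sup-convolution of \citet{lasry}. The dimension count behind Theorem~\ref{thm:hard} follows the idea of the genericity arguments in \citet{dil}.

\section{Background}\label{sec:background}

\subsection{Generalized Convexity}

Throughout, $X\subset\R^d$ and $Y\subset\R^m$ are nonempty and compact, the interior $\Omega$ of $X$ is nonempty, and $\Phi:X\times Y\to\R$ is $L$-Lipschitz. We write $\Phi_y=\Phi(\cdot,y)$. For nonempty compact $\tilde Y\subseteq Y$, let $\GC^{\tilde Y}(X)$ be the set of real-valued functions
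\[
g^{\tilde Y}(x)=\sup_{y\in\tilde Y}\{\Phi(x,y)-g(y)\},\qquad g:\tilde Y\to\R\cup\{+\infty\}.
\]
These are the $\tilde Y$-convex functions. If $f=g^{\tilde Y}$, replacing $g$ by $y\mapsto\max_x\{\Phi(x,y)-f(x)\}$ does not change $f$. We therefore always take $g$ continuous, so that the supremum is attained.

The hard layer $\FC^{\tilde Y}(X)$ and the soft layer $\FC^{\tilde Y}_\tau(X)$, $\tau>0$, consist respectively of the functions
\[
\max_{i\le n}\{\Phi(x,y^i)-p_i\}
\qquad\text{and}\qquad
\frac1\tau\log\sum_{i\le n}e^{\tau(\Phi(x,y^i)-p_i)},
\]
with $n\ge1$, $y^i\in\tilde Y$ and $p_i\in\R$. All functions in these three classes are $L$-Lipschitz.

\subsection{Nonsmooth Calculus}

Let $u$ be locally Lipschitz on an open set. Its \emph{supergradients} and \emph{reachable gradients} at $x$ are
\begin{align*}
D^+u(x)&=\{\xi:\ u(x+v)\le u(x)+\xi\cdot v+o(|v|)\},\\
D^*u(x)&=\{\lim\nabla u(x_n):\ x_n\to x,\ u\text{ is differentiable at each }x_n\}.
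\end{align*}
The Clarke subdifferential $\partial u(x)$ is the convex hull of $D^*u(x)$. We use the following facts \citep[Chapter~2]{clarke}.
\begin{itemize}
\setlength{\itemsep}{1pt}
\item[(C1)] The map $\partial u$ is locally bounded and has a closed graph, and $D^+u(x)\subseteq\partial u(x)$.
\item[(C2)] If $[x,x']$ lies in the domain, then $u(x')-u(x)=\zeta\cdot(x'-x)$ for some $z\in[x,x']$ and $\zeta\in\partial u(z)$.
\item[(C3)] If $\xi\in\partial[u(\cdot,s)](x)$, then $(\xi,\eta)\in\partial u(x,s)$ for some $\eta$.
\end{itemize}
The function $u$ is \emph{Clarke regular} if its one-sided directional derivatives exist and satisfy $u'(x;v)=\max_{\zeta\in\partial u(x)}\zeta\cdot v$. Semiconvex functions and $C^1$ functions are Clarke regular. We also use freely that two Lipschitz functions have the same gradient almost everywhere on the set where they agree.

\subsection{Definable Kernels}

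An o-minimal structure is a family of subsets of the spaces $\R^n$ that contains the semialgebraic sets, is stable under Boolean operations, products and projections, and whose members in $\R$ are finite unions of points and intervals. Its members are called \emph{definable}, as are functions with definable graph. We call the kernel definable if $X$, $Y$ and $\Phi$ are definable in one such structure.

There is a structure containing every finite expression built from polynomials, $\max$, $\min$, $\exp$ and $\log$. Thus $\ell^\alpha$ norms and ReLU, sigmoid or softplus networks are definable. Sets described by first-order formulas in definable objects are definable, which includes the graphs of $\nabla u$, $D^+u$ and $D^*u$ for definable $u$. See \citet{vdd} and \citet{vdm} for these facts and for (D1) and (D2) below.
\begin{itemize}
\setlength{\itemsep}{1pt}
\item[(D1)] A definable set $Z$ is a finite union of sets $\theta(O)$, where $O\subseteq\R^k$ is open and definable, $0\le k\le\dim Z$, and $\theta$ is definable and $C^1$. A definable function on an open set is $C^1$ outside a relatively closed definable set of smaller dimension.
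\item[(D2)] Definable maps do not increase dimension, and injective ones preserve it. For $Z\ne\emptyset$ we have $\dim(\overline Z\setminus Z)<\dim Z$. A definable subset of $\R^n$ is Lebesgue null if and only if its dimension is less than $n$.
\item[(D3)] Let $u$ be bounded, definable and locally Lipschitz on an open set, and let $r\ge1$. The domain can be partitioned into finitely many definable $C^r$ manifolds $M$ such that, for $z\in M$, any two elements of $\partial u(z)$ differ by a vector orthogonal to $T_zM$.
\end{itemize}
Fact (D3) is the projection formula of \citet[Proposition~4 and Lemma~8]{bdls}. It is applied to the lower semicontinuous envelope of the extension of $u$ by $+\infty$.

\section{Method: Approximating Gradients without Semiconvexity}\label{sec:method}

We measure the error in values and gradients together, by
\[
\|u\|_*=\max_X|u|+\int_\Omega|\nabla u|\,dx .
\]

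\begin{definition}[Universality]
The hard layer is \emph{universal on $\tilde Y$} if $\FC^{\tilde Y}(X)$ is $\|\cdot\|_*$-dense in $\GC^{\tilde Y}(X)$. The soft layer is \emph{universal on $\tilde Y$} if every $f\in\GC^{\tilde Y}(X)$ satisfies
\[
\lim_{\tau\to\infty}\ \inf_{F\in\FC_\tau^{\tilde Y}(X)}\|F-f\|_*=0 .
\]
\end{definition}

All gradients involved are bounded by $L$. Universality therefore yields approximants whose gradients converge almost everywhere, and in $L^p(\mu)$ for every $p<\infty$ and every finite absolutely continuous measure $\mu$ on $\Omega$.

\begin{remark}
Proposition~4.7 of \citet{nehzati} asserts that gradients converge uniformly where they exist. This has to be read as pointwise convergence, even for convex functions. Take $\Phi(x,y)=x\cdot y$, $X=[-2,2]^2$, $Y$ the unit disc, and $f(x)=\max\{|x|,1\}$. Any member $F$ of either layer is $C^1$ near some point of the unit circle, and $\nabla f$ has a jump of size $1$ there. Hence $\|\nabla F-\nabla f\|_{L^\infty}\ge1/2$, and $p=\infty$ cannot be included above.
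\end{remark}

Our first result shows that a condition on each section separately is enough.

\begin{theorem}[Regular sections]\label{thm:regular}
If every section $\Phi_y$ is Clarke regular on $\Omega$, then both layers are universal on $Y$.
\end{theorem}
\emph{Proof.} See Appendix~\ref{pf:regular}.

This covers the equi-semiconvex case, but it still excludes downward kinks. Such kinks can be a real obstruction. Consider
\begin{equation}\label{eq:distance}
X=Y=[0,1],\qquad \Phi(x,y)=-|x-y|,\qquad f=0^Y\equiv0 .
\end{equation}
Every function in the hard layer has slope $\pm1$ almost everywhere, so its gradient error is $1$. The soft layer averages the slopes of neighboring branches and may do better.

To make this averaging work for an arbitrary target, we need that a small move of the support point can be imitated by a small move of $x$, and conversely. The next definition expresses this to first order.

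\begin{definition}[Balanced charts]
A \emph{chart} is a $C^1$ map $\theta:O\to Y$, where $O\subseteq\R^k$ is open and $k\ge0$. We write $\Psi(x,s)=\Psi_s(x)=\Phi(x,\theta(s))$. A point $z\in\Omega\times O$ is \emph{balanced} if both projections $(\xi,\eta)\mapsto\xi$ and $(\xi,\eta)\mapsto\eta$ are injective on $\partial\Psi(z)\subset\R^d\times\R^k$. The chart is balanced if, for some null set $N$, every point of $(\Omega\setminus N)\times O$ is balanced.
\end{definition}

The condition is required for every $s$. This matters because the pairs $(x,s)$ at which a branch touches the target may form a null set, as the diagonal does in \eqref{eq:distance}.

Fix a chart and a nonempty compact $K\subset O$. Choose $\rho>0$ so that the closed $2\rho$-neighborhood $K'$ of $K$ lies in $O$, and let $W$ be the open $\rho$-neighborhood of $K$. Let $\Lambda>0$ be a Lipschitz constant of $\Psi$ on $X\times K'$. For $w\in W$ and $0<t<\rho/(2\Lambda)$, define the \emph{rounded branch}
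\begin{equation}\label{eq:rounded}
b_{w,t}(x)=\max_{s\in K'}\Big\{\Psi(x,s)-\frac{|s-w|^2}{2t}\Big\}.
\end{equation}
It is $Y$-convex. Comparison with $s=w$ shows that every maximizer satisfies $|s-w|\le2\Lambda t<\rho$, so it is interior to $K'$. In example \eqref{eq:distance}, rounding replaces the tip of each cone by a parabola. The next two propositions reduce a general target to rounded branches, and rounded branches to the soft layer.

\begin{proposition}[Approximation by rounded branches]\label{prop:round}
Let the chart be balanced, let $g:K\to\R$ be continuous, and put $f=\max_{w\in K}\{\Psi_w-g(w)\}$. For each $t$, let $D_t$ be a dense subset of $W$. Then $f$ is a $\|\cdot\|_*$-limit of functions of the form $\max_{i\le n}\{b_{w_i,t}-p_i\}$ with $w_i\in D_t$.
\end{proposition}
\emph{Proof.} See Appendix~\ref{pf:round}.

\begin{proposition}[Soft approximation of a rounded branch]\label{prop:laplace}
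In a balanced chart, the $\|\cdot\|_*$-distance from $b_{w,t}$ to $\FC_\tau^Y(X)$ tends to $0$ as $\tau\to\infty$.
\end{proposition}
\emph{Proof.} See Appendix~\ref{pf:laplace}.

It remains to find balanced charts. For a definable kernel they always exist, provided we allow charts of several dimensions.

\begin{proposition}[Charts for definable kernels]\label{prop:atlas}
If the kernel is definable, then $Y$ is covered by the images of finitely many definable balanced charts, each with a definable null set $N$. They can be chosen so that
\begin{equation}\label{eq:closed}
(x_n,s_n)\to(x,s)\in\Omega\times O\ \text{ and }\ \nabla\Psi_{s_n}(x_n)\to\xi
\quad\Longrightarrow\quad \xi\in D^*\Psi_s(x).
\end{equation}
\end{proposition}
\emph{Proof.} See Appendix~\ref{pf:atlas}.

Together, these propositions give our main result.

\begin{theorem}[Universality of the soft layer]\label{thm:soft}
The soft layer is universal on $Y$ in each of the following cases.
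\begin{itemize}
\setlength{\itemsep}{1pt}
\item[(a)] The Lipschitz kernel $\Phi$ is definable.
\item[(b)] $\Phi(x,y)=-c(x-y)$, where $c:\R^d\to\R$ is locally Lipschitz and $Y\subset\R^d$ is convex with nonempty interior.
\end{itemize}
\end{theorem}
\emph{Proof.} See Appendix~\ref{pf:soft}.

We now return to the hard layer. In \eqref{eq:distance}, the slope $0$ of the target is a supergradient of the touching branch, but it is not a limit of that branch's gradients. For definable kernels this is the only obstruction.

\begin{definition}[Crease set]
The \emph{crease set} of the kernel is
\[
R=\{x\in\Omega:\ D^+\Phi_y(x)\not\subseteq D^*\Phi_y(x)\text{ for some }y\in Y\}.
\]
\end{definition}

\begin{theorem}[Characterization for the hard layer]\label{thm:hard}
For a definable Lipschitz kernel, the following are equivalent.
\begin{itemize}
\setlength{\itemsep}{1pt}
\item[(i)] The crease set $R$ is Lebesgue null.
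\item[(ii)] The hard layer is universal on every nonempty compact definable $\tilde Y\subseteq Y$.
\end{itemize}
If (i) fails, then for some such $\tilde Y$ and some $f\in\GC^{\tilde Y}(X)$,
\[
\inf_{F\in\FC^{\tilde Y}(X)}\|\nabla F-\nabla f\|_{L^1(\Omega)}>0 .
\]
\end{theorem}
\emph{Proof.} See Appendix~\ref{pf:hard}.

\begin{remark}
Condition (i) allows some downward kinks, even when they sweep out all of $X$. Let $c(z)=(z_1^2+z_2^4)^{1/2}$ on $\R^2$ and $\Phi(x,y)=-c(x-y)$, with $X$ and $Y$ definable. A section is smooth except at $x=y$, where
\[
D^+\Phi_y(y)=D^*\Phi_y(y)=[-1,1]\times\{0\}.
\]
It is not Clarke regular there. Nevertheless $R=\emptyset$, so the hard layer is universal.
\end{remark}

Since the two cases of Theorem~\ref{thm:soft} are so different, one might expect Lipschitz continuity alone to suffice. It does not, even in one dimension.

\begin{theorem}[Failure for general Lipschitz kernels]\label{thm:counter}
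Let $X=Y=[0,1]$. There are a Lipschitz kernel and a constant $\kappa>0$ such that the zero function is $Y$-convex, while
\[
\int_0^1|F'|\,dx\ge\kappa\qquad\text{for every }F\in\FC^Y(X)\cup\bigcup_{\tau>0}\FC_\tau^Y(X).
\]
\end{theorem}
\emph{Proof.} See Appendix~\ref{pf:counter}.

The kernel is that of \eqref{eq:distance} with small ripples added at all scales. The ripples of neighboring branches are in phase, so averaging does not cancel them.

\section{Applications}\label{sec:applications}

\subsection{Optimal Transport}

For a cost $c(x-y)$, Kantorovich potentials can be taken $Y$-convex for the kernel $-c(x-y)$. Let $Y$ be a convex body containing $X$. Theorem~\ref{thm:soft}(b) shows that soft layers approximate every potential and its gradient for every locally Lipschitz $c$. For $c(z)=|z|^\alpha$ with $\alpha>1$, hard layers suffice by Theorem~\ref{thm:regular}. The semiconvexity assumption covered only $\alpha\ge2$.

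At $\alpha=1$ the two layers separate. The $Y$-convex functions are then all the $1$-Lipschitz functions on $X$, and the soft layer approximates each of them with its gradient. Every hard layer has $|\nabla F|=1$ almost everywhere, so its gradient error is at least $\int_\Omega(1-|\nabla f|)\,dx$.

\subsection{Mechanism Design}

Let $X=Y=[0,1]^d$ and $\Phi(x,y)=\sum_j\min\{x_j,y_j\}$. This describes a buyer who values good $j$ only up to the need $x_j$. Under the linear price $\frac12\sum_jy_j$, the indirect utility is $\frac12\sum_jx_j$. Under a finite menu, the partial derivatives of the indirect utility lie in $\{0,1\}$ almost everywhere, so finite menus do not approximate this gradient. The kernel is semialgebraic, so by Theorem~\ref{thm:soft}(a) soft layers approximate the gradient of the indirect utility for every price schedule.

\section{Conclusion}\label{sec:conclusion}

Gradient universality does not require semiconvexity. For definable Lipschitz kernels, the soft layer always has it, and the hard layer has it on all compact definable support sets exactly when the crease set is null. For general Lipschitz kernels both layers can fail.

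Our results are qualitative and give no bound on the width or the temperature. For one fixed support set, Theorem~\ref{thm:hard} gives only a sufficient condition, since other sections might compensate for a creased one. An exact description of the non-definable kernels for which the soft layer is universal also remains open.

\begin{thebibliography}{99}
\small
\bibitem[Akian et~al.(2008)]{akian} M.~Akian, S.~Gaubert and A.~Lakhoua. The max-plus finite element method for solving deterministic optimal control problems: basic properties and convergence analysis. \emph{SIAM J. Control Optim.} 47, 2008.
\bibitem[Alcantara and Takeda(2024)]{alcantara} J.~H. Alcantara and A.~Takeda. Theoretical smoothing frameworks for nonsmooth simple bilevel problems. arXiv:2401.17852, 2024.
\bibitem[Bolte et~al.(2007)]{bdls} J.~Bolte, A.~Daniilidis, A.~Lewis and M.~Shiota. Clarke subgradients of stratifiable functions. \emph{SIAM J. Optim.} 18, 2007. arXiv:math/0601530.
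\bibitem[Calafiore et~al.(2020)]{calafiore} G.~C. Calafiore, S.~Gaubert and C.~Possieri. Log-sum-exp neural networks and posynomial models for convex and log-log-convex data. \emph{IEEE Trans. Neural Netw. Learn. Syst.} 31, 2020.
\bibitem[Chaudhari et~al.(2024)]{chaudhari} S.~Chaudhari, S.~Pranav and J.~M.~F. Moura. Gradient networks. arXiv:2404.07361, 2024.
\bibitem[Clarke(1983)]{clarke} F.~H. Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.
\bibitem[Drusvyatskiy et~al.(2016)]{dil} D.~Drusvyatskiy, A.~D. Ioffe and A.~S. Lewis. Generic minimizing behavior in semialgebraic optimization. \emph{SIAM J. Optim.} 26, 2016.
\bibitem[Kunisch and V\'asquez-Varas(2026)]{kunisch} K.~Kunisch and D.~V\'asquez-Varas. Structure preserving approximation of semiconcave functions. arXiv:2602.07770, 2026.
\bibitem[Lasry and Lions(1986)]{lasry} J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.} 55, 1986.
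\bibitem[Le(2025)]{le} T.~Le. Entropic smoothing and gradient approximation for Wasserstein distributionally robust optimization. arXiv:2506.04948, 2025.
\bibitem[Lin et~al.(2014)]{lin} G.-H. Lin, M.~Xu and J.~J. Ye. On solving simple bilevel programs with a nonconvex lower level program. \emph{Math. Program.} 144, 2014.
\bibitem[Micheli et~al.(2026)]{micheli} A.~Micheli, Y.~Cao, A.~Monod and S.~Bhatt. Riemannian neural optimal transport. arXiv:2602.03566, 2026.
\bibitem[Moreau(1965)]{moreau} J.-J. Moreau. Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bull. Soc. Math. France} 93, 1965.
\bibitem[Nehzati(2025)]{nehzati} M.~Nehzati. Universal representation of generalized convex functions and their gradients. arXiv:2509.04477, 2025.
\bibitem[Park and Kim(2026)]{park} Y.~Park and Y.~Kim. Structure-preserving neural approximation of convex, semiconvex, and quasiconvex functions. arXiv:2611.24325, 2026.
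\bibitem[Pauwels(2021)]{pauwels} E.~Pauwels. Conservative parametric optimality and the ridge method for tame min-max problems. arXiv:2104.00283, 2021.
\bibitem[Schechtman(2024)]{schechtman} S.~Schechtman. The gradient's limit of a definable family of functions admits a variational stratification. arXiv:2402.08272, 2024.
\bibitem[van den Dries(1998)]{vdd} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem[van den Dries and Miller(1996)]{vdm} L.~van den Dries and C.~Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.} 84, 1996.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Auxiliary Properties}

Let $\Hard$ be the set of Lipschitz functions on $X$ at $\|\cdot\|_*$-distance $0$ from $\FC^Y(X)$. Let $\Soft$ be the set of those whose distance to $\FC_\tau^Y(X)$ tends to $0$ as $\tau\to\infty$. Both sets are closed under $\|\cdot\|_*$-limits and under addition of constants.

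\begin{lemma}[Gluing]\label{lem:glue}
(i) The sets $\Hard$ and $\Soft$ are closed under finite maxima, and $\Hard\subseteq\Soft$.

(ii) Let $g:Y\to\R$ be continuous, and let $Y$ be a countable union of nonempty compact sets $Y_j$. If every $g^{Y_j}$ lies in $\Hard$, then so does $g^Y$. The same holds for $\Soft$.
\end{lemma}
\begin{proof}
(i) Let $u_n\to u$ and $v_n\to v$ in $\|\cdot\|_*$. Let $F_n$ be either $\max\{u_n,v_n\}$, or $\tau_n^{-1}\log(e^{\tau_nu_n}+e^{\tau_nv_n})$ with $\tau_n\to\infty$. Then $F_n\to\max\{u,v\}$ uniformly, and almost everywhere
\[
\nabla F_n=\lambda_n\nabla u_n+(1-\lambda_n)\nabla v_n,\qquad 0\le\lambda_n\le1 .
\]
Here $\lambda_n\to1$ on $\{u>v\}$ and $\lambda_n\to0$ on $\{u<v\}$, while $\nabla u=\nabla v$ almost everywhere on $\{u=v\}$. By dominated convergence, $F_n\to\max\{u,v\}$ in $\|\cdot\|_*$. The first operation preserves $\FC^Y(X)$ and the second preserves $\FC^Y_{\tau_n}(X)$, which gives closure under maxima. A single branch lies in every $\FC_\tau^Y(X)$. Hence $\FC^Y(X)\subseteq\Soft$, and so $\Hard\subseteq\Soft$.

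(ii) The functions $F_n=\max_{j\le n}g^{Y_j}$ increase, and the sets $\{F_n=g^Y\}$ increase to $X$ because the supremum is attained. Dini's theorem gives uniform convergence. The gradients are bounded and agree with $\nabla g^Y$ almost everywhere on these sets, so they converge in $L^1$.
\end{proof}

\begin{lemma}[Envelope inclusion]\label{lem:env}
Fix a chart and $(x,s)\in\Omega\times O$. Suppose $F(x')\ge\Psi(x',s')-q(s')$ for $(x',s')$ near $(x,s)$, with equality at $(x,s)$. If $F$ is differentiable at $x$ and $q$ is differentiable at $s$, then
\[
\nabla F(x)\in D^+\Psi_s(x)\qquad\text{and}\qquad(\nabla F(x),\nabla q(s))\in\partial\Psi(x,s).
\]
\end{lemma}
\begin{proof}
The function $F(x')+q(s')$ touches $\Psi$ from above at $(x,s)$, so its gradient is a supergradient of $\Psi$. Now use (C1).
\end{proof}

\begin{lemma}[Trading $s$ for $x$]\label{lem:trade}
Let $(x_0,s_0)$ be a balanced point. There are $a\in\R^k$ and $A\in\R^{d\times k}$ such that $(\xi,a+A^\top\xi)\in\partial\Psi(x_0,s_0)$ for every $\xi\in D^+\Psi_{s_0}(x_0)$, and
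\begin{equation}\label{eq:trade}
\Psi(x,s+v)=\Psi(x+Av,s)+a\cdot v+o(|v|)\qquad\text{as }(x,s,v)\to(x_0,s_0,0).
\end{equation}
\end{lemma}
\begin{proof}
A linear map that is injective on a convex set is injective on its affine hull. Hence there are $a$ and $A$ with $\eta=a+A^\top\xi$ for all $(\xi,\eta)\in\partial\Psi(x_0,s_0)$. The first claim follows from (C1) and (C3). By (C2),
\[
\Psi(x,s+v)-\Psi(x+Av,s)=(\eta-A^\top\xi)\cdot v
\]
for some $(\xi,\eta)\in\partial\Psi(z)$, where $z\to(x_0,s_0)$. By (C1), $\eta-A^\top\xi\to a$.
\end{proof}

\subsection{Proofs}

\subsubsection{Proof of Theorem~\ref{thm:regular} (Regular sections)}\label{pf:regular}

Let $f=g^Y$, put $u_y=\Phi_y-g(y)\le f$, and fix $\epsilon>0$. By the theorems of Rademacher and Lusin, there is a compact $C\subset\Omega$ with $|\Omega\setminus C|<\epsilon$ such that $f$ is differentiable at each point of $C$ and $\nabla f|_C$ is continuous. For $j\ge1$, let $Y_j$ be the set of $y\in Y$ such that
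\begin{equation}\label{eq:good}
x\in C,\quad u_y(x)>f(x)-1/j,\quad \xi\in\partial u_y(x)\quad\Longrightarrow\quad|\xi-\nabla f(x)|<\epsilon .
\end{equation}

The sets $Y_j$ increase, and we claim that they cover $Y$. Suppose $y$ lies in none of them. Compactness and (C1) give $x\in C$ and $\xi\in\partial u_y(x)$ with $u_y(x)=f(x)$ and $|\xi-\nabla f(x)|\ge\epsilon$. By regularity and $u_y\le f$,
\[
\xi\cdot v\le u_y'(x;v)\le\nabla f(x)\cdot v\qquad\text{for all }v .
\]
This forces $\xi=\nabla f(x)$, a contradiction.

For large $j$ the functions $f_j=\sup_{y\in Y_j}u_y$ are $L$-Lipschitz. They increase, and the compact sets $\{f_j=f\}$ increase to $X$. Using Dini's theorem, choose $j$ such that $f_j>f-\epsilon$ on $X$ and such that $C'=C\cap\{f_j=f\}$ satisfies $|\Omega\setminus C'|<2\epsilon$. By compactness, some maximum $F$ of finitely many $u_y$ with $y\in Y_j$ satisfies $F>f-\epsilon$ on $X$ and $F>f-1/j$ on $C'$.

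Almost everywhere, $\nabla F$ is the gradient of an active branch. So \eqref{eq:good} gives $|\nabla F-\nabla f|<\epsilon$ almost everywhere on $C'$, and
\[
\|F-f\|_*\le(1+|\Omega|+4L)\,\epsilon .
\]
Thus $f\in\Hard$, and $\Hard\subseteq\Soft$ by Lemma~\ref{lem:glue}. \qed

\subsubsection{Proof of Proposition~\ref{prop:round} (Approximation by rounded branches)}\label{pf:round}

If $k=0$, then $f$ is a rounded branch up to a constant. Assume $k\ge1$ and put
\[
f_t(x)=\max_{w\in K}\{b_{w,t}(x)-g(w)\}
=\max_{w\in K,\ s\in K'}\Big\{\Psi(x,s)-\frac{|s-w|^2}{2t}-g(w)\Big\}.
\]
Then $0\le f_t-f\le\Lambda^2t/2$. All gradients are bounded by $L$, so in both steps below it suffices to prove that they converge almost everywhere.

\paragraph{Step 1: $f_t\to f$ in $\|\cdot\|_*$.}
For each closed ball $B$ with rational center and radius that meets $K$, put $f_B=\max_{w\in K\cap B}\{\Psi_w-g(w)\}$. Let $t_n\to0$. Almost every $x\in\Omega\setminus N$ is a point of differentiability of $f$, of every $f_B$ and of every $f_{t_n}$. Fix such an $x$.

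Let $(w_n,s_n)$ attain $f_{t_n}(x)$ and put $v_n=(s_n-w_n)/t_n$, so that $|v_n|\le2\Lambda$. Take any subsequence along which
\[
w_n\to w,\qquad v_n\to v,\qquad\nabla f_{t_n}(x)\to\xi .
\]
We must show that $\xi=\nabla f(x)$.

By Lemma~\ref{lem:env} and (C1), $(\xi,v)\in\partial\Psi(x,w)$. Since $f(x)\le\Psi(x,s_n)-g(w_n)$ for every $n$, the limit $w$ attains $f(x)$. Hence $\nabla f(x)\in D^+\Psi_w(x)$. Take $a$ and $A$ from Lemma~\ref{lem:trade} at $(x,w)$, and set
\[
v^*=a+A^\top\nabla f(x).
\]
Then $(\nabla f(x),v^*)\in\partial\Psi(x,w)$. The point $(x,w)$ is balanced, so it suffices to show that $v=v^*$.

By \eqref{eq:trade} and the differentiability of $f$ at $x$,
\begin{align}
f_{t_n}(x)&=\Psi(x,w_n+t_nv_n)-g(w_n)-\tfrac12t_n|v_n|^2\notag\\
&\le f(x+t_nAv_n)+t_n\,a\cdot v_n-\tfrac12t_n|v_n|^2+o(t_n)\notag\\
&=f(x)+t_n\big(v^*\cdot v-\tfrac12|v|^2\big)+o(t_n).\label{eq:upper}
\end{align}
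For a lower bound, fix $\epsilon>0$. By \eqref{eq:trade} there is a rational ball $B\ni w$ such that, for all small $t$ and all $w'\in K\cap B$,
\[
\Psi(x,w'+tv^*)\ge\Psi(x+tAv^*,w')+t\,a\cdot v^*-\epsilon t .
\]
We have $f_B\le f$ with equality at $x$, so $\nabla f_B(x)=\nabla f(x)$. Testing the definition of $f_t(x)$ with the pairs $(w',w'+tv^*)$ gives
\begin{align}
f_t(x)&\ge f_B(x+tAv^*)+t\,a\cdot v^*-\tfrac12t|v^*|^2-\epsilon t\notag\\
&=f(x)+t\big(\tfrac12|v^*|^2-\epsilon\big)+o(t).\label{eq:lower}
\end{align}
Comparing \eqref{eq:upper} and \eqref{eq:lower} yields $\frac12|v-v^*|^2\le\epsilon$. As $\epsilon$ is arbitrary, $v=v^*$.

\paragraph{Step 2: discretizing $f_t$.}
Fix $t$. Let $K_n$ be a finite $1/n$-net of $K$. For $w\in K_n$, choose $\pi_n(w)\in D_t$ within $1/n$ of $w$. The functions
\[
F_n=\max_{w\in K_n}\{b_{\pi_n(w),t}-g(w)\}
\]
converge uniformly to $f_t$, by uniform continuity.

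Let $x\in\Omega\setminus N$ be a point of differentiability of $f_t$ and of every $F_n$. Let $w_n\in K_n$ attain $F_n(x)$, and let $s_n$ attain $b_{\pi_n(w_n),t}(x)$. Take any subsequence along which $(w_n,s_n,\nabla F_n(x))\to(w,s,\xi)$. Then $(w,s)$ attains $f_t(x)$. By Lemma~\ref{lem:env} and (C1), both
\[
\Big(\xi,\frac{s-w}t\Big)\qquad\text{and}\qquad\Big(\nabla f_t(x),\frac{s-w}t\Big)
\]
lie in $\partial\Psi(x,s)$. Since $(x,s)$ is balanced, $\xi=\nabla f_t(x)$. Thus $F_n\to f_t$ in $\|\cdot\|_*$. \qed

\subsubsection{Proof of Proposition~\ref{prop:laplace} (Soft approximation of a rounded branch)}\label{pf:laplace}

If $k=0$, then $b_{w,t}$ is a single branch, so assume $k\ge1$. Write $b=b_{w,t}$ and $q(s)=|s-w|^2/(2t)$. Let $B$ be the open ball with center $w$ and radius $\rho$, and put
\[
I_\tau(x)=\int_Be^{\tau(\Psi(x,s)-q(s))}\,ds,\qquad h_\tau=\frac1\tau\log I_\tau .
\]
Clearly $I_\tau\le|B|e^{\tau b}$. The maximizers in \eqref{eq:rounded} lie within $2\Lambda t<\rho$ of $w$. For large $\tau$, integrating over a ball of radius $1/\tau$ around one of them gives $I_\tau\ge c_0\tau^{-k}e^{\tau b}$, with $c_0>0$ independent of $x$ and $\tau$. Hence $h_\tau\to b$ uniformly.

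\paragraph{Step 1: convergence of gradients.}
By the theorems of Rademacher and Fubini, almost every $x\in\Omega\setminus N$ has two properties: $b$ is differentiable at $x$, and $\Psi$ is differentiable at $(x,s)$ for almost every $s\in B$. Fix such an $x$. Let $\gamma_\tau$ be the probability measure on $B$ with density $e^{\tau(\Psi(x,s)-q(s)-h_\tau(x))}$. By dominated convergence,
\[
\nabla h_\tau(x)=\int\nabla_x\Psi(x,s)\,\gamma_\tau(ds).
\]
Let $\Gamma_\tau$ be the law of $(s,\xi,\eta)=(s,\nabla_x\Psi(x,s),\nabla_s\Psi(x,s))$ under $\gamma_\tau$. These laws are carried by the compact set
\[
\{(s,\xi,\eta):\ s\in\overline B,\ (\xi,\eta)\in\partial\Psi(x,s)\}.
\]
Let $\Gamma$ be any weak limit point as $\tau\to\infty$. The density of $\gamma_\tau$ tends to $0$ uniformly outside any neighborhood of the set of maximizers in \eqref{eq:rounded}. So, $\Gamma$-almost surely, $s$ is a maximizer, and in particular $s\in B$.

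For $\varphi\in C_c^\infty(B)$, integration by parts gives
\[
\int\varphi(s)\,(\eta-\nabla q(s))\,d\Gamma_\tau=-\frac1\tau\int\nabla\varphi\,d\gamma_\tau\longrightarrow0 .
\]
Let $(\bar\xi(s),\bar\eta(s))$ be the conditional mean of $(\xi,\eta)$ given $s$ under $\Gamma$. The last display shows that $\bar\eta(s)=\nabla q(s)$ almost surely. Since $\partial\Psi(x,s)$ is compact and convex, it contains $(\bar\xi(s),\nabla q(s))$. By Lemma~\ref{lem:env} it also contains $(\nabla b(x),\nabla q(s))$. The point $(x,s)$ is balanced, so $\bar\xi(s)=\nabla b(x)$ almost surely.

Thus $\int\xi\,d\Gamma=\nabla b(x)$ for every limit point $\Gamma$, and so $\nabla h_\tau(x)\to\nabla b(x)$. It follows that $\|h_\tau-b\|_*\to0$.

\paragraph{Step 2: replacing the integral by a sum.}
Fix $\tau$. Draw $s_1,s_2,\dots$ independently and uniformly from $B$, and put
\[
J_n(x)=\frac{|B|}n\sum_{i\le n}e^{\tau(\Psi(x,s_i)-q(s_i))}.
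\]
These functions are uniformly Lipschitz and uniformly bounded away from $0$. The strong law of large numbers, applied on a countable dense subset of $X$, shows that almost surely $J_n\to I_\tau$ uniformly. Together with Fubini's theorem, it also shows that almost surely $\nabla J_n\to\nabla I_\tau$ almost everywhere. For such a draw, $\tau^{-1}\log J_n\to h_\tau$ in $\|\cdot\|_*$. Each $\tau^{-1}\log J_n$ belongs to $\FC_\tau^Y(X)$, with support points $\theta(s_i)$. \qed

\subsubsection{Proof of Proposition~\ref{prop:atlas} (Charts for definable kernels)}\label{pf:atlas}

We show by induction on dimension that every definable subset of $Y$ is covered by finitely many charts of the required kind. The empty set needs no charts. By (D1), it suffices to treat a set $\theta(O)$ with $O\subseteq\R^k$, assuming the claim for sets of dimension less than $k$.

Apply (D3) to $\Psi$ on $\Omega\times O$, with $r=d+k+1$. Let $N\subset\R^d$ and $E\subset\R^k$ collect the critical values of the two coordinate projections, restricted to the manifolds $M$ of the partition. These sets are definable, and they are null by Sard's theorem.

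Let $z=(x,s)\in M$ with $x\notin N$ and $s\notin E$. Then $T_zM$ projects onto both $\R^d$ and $\R^k$. A vector of the form $(\xi,0)$ or $(0,\eta)$ that is orthogonal to $T_zM$ must therefore vanish. By (D3), $z$ is balanced.

Next consider the definable set
\begin{equation}\label{eq:G}
G=\{(x,s,\xi):\ (x,s)\in\Omega\times O,\ \Psi_s\text{ is differentiable at }x,\ \xi=\nabla\Psi_s(x)\}.
\end{equation}
Let $E'$ be the definable set of $s\in O$ at which \eqref{eq:closed} fails for some $x$ and $\xi$. For a rational open ball $V\subset\R^d\times\R^d$, put
\[
P_V=\{s:\ (x,s,\xi)\in G\text{ for some }(x,\xi)\in V\}.
\]
Suppose \eqref{eq:closed} fails at $(x,s,\xi)$. Since $\xi\notin D^*\Psi_s(x)$, some such ball $V\ni(x,\xi)$ has $s\notin P_V$. On the other hand $s_n\in P_V$ for large $n$. Thus $E'$ lies in the countable union of the null sets $\overline{P_V}\setminus P_V$, and so $\dim E'<k$.

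The restriction of $\theta$ to $O\setminus\overline{E\cup E'}$ is a balanced chart satisfying \eqref{eq:closed}. By (D2), the part of $\theta(O)$ that it misses has dimension less than $k$, and is empty if $k=0$. The induction hypothesis covers this part. \qed

\subsubsection{Proof of Theorem~\ref{thm:soft} (Universality of the soft layer)}\label{pf:soft}

By Propositions~\ref{prop:round} and~\ref{prop:laplace} and Lemma~\ref{lem:glue}(i),
\begin{equation}\label{eq:local}
\max_{s\in K}\{\Psi_s-\tilde g(s)\}\in\Soft
\end{equation}
for every balanced chart, every nonempty compact $K\subset O$ and every continuous $\tilde g:K\to\R$. Let $g:Y\to\R$ be continuous. We show that $g^Y\in\Soft$.

(a) The domain of each chart in Proposition~\ref{prop:atlas} is a countable union of closed balls $K$. The compact sets $\theta(K)$ cover $Y$, and $g^{\theta(K)}\in\Soft$ by \eqref{eq:local}. Lemma~\ref{lem:glue}(ii) gives $g^Y\in\Soft$.

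(b) Use the identity chart on the interior of $Y$. Every gradient $(\xi,\eta)$ of $-c(x-y)$ satisfies $\eta=-\xi$, and hence so does every Clarke subgradient. The chart is therefore balanced.

To reach the boundary of $Y$, choose a closed ball $\overline B(y^*,r)$ in the interior of $Y$. Cover $Y$ by finitely many sets $Y_j=Y\cap\overline B(y_j,r)$ with $y_j\in Y$, and put $e_j=y^*-y_j$. For $y\in Y_j$ and $0<\lambda\le1$, the point
\[
y+\lambda e_j=(1-\lambda)y+\lambda(y^*+y-y_j)
\]
is interior to $Y$ by convexity. The formula $f_j(x)=\max_{y\in Y_j}\{-c(x-y)-g(y)\}$ defines a locally Lipschitz function on $\R^d$. Applying \eqref{eq:local} with $K=Y_j+\lambda e_j$ shows that $f_j(\cdot-\lambda e_j)$, restricted to $X$, lies in $\Soft$. Translation is continuous in $L^1_{\mathrm{loc}}$, so these functions converge to $g^{Y_j}$ in $\|\cdot\|_*$ as $\lambda\to0$. Hence $g^Y=\max_jg^{Y_j}\in\Soft$. \qed

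\subsubsection{Proof of Theorem~\ref{thm:hard} (Characterization for the hard layer)}\label{pf:hard}

\paragraph{(i) implies (ii).}
Condition (i) passes to subsets of $Y$, so we may assume $\tilde Y=Y$. Fix a chart from Proposition~\ref{prop:atlas}, a closed ball $K\subset O$ and an admissible $t$. We show that $b_{w,t}\in\Hard$ for almost every $w\in W$. Proposition~\ref{prop:round}, with these $w$ forming $D_t$, and Lemma~\ref{lem:glue} then give universality. For $k=0$ the rounded branch is a single branch, so let $k\ge1$.

Let $\Sigma$ be the set of points of $\Omega\times O$ that have no neighborhood on which $\Psi$ is $C^1$. By (D1), $\dim\Sigma<d+k$. Put
\[
Q=\{(x,s,\xi):\ (x,s)\in\Sigma,\ \xi\in D^*\Psi_s(x)\}.
\]
With $G$ as in \eqref{eq:G}, we have
\[
Q\subseteq(\overline G\setminus G)\cup\big(G\cap(\Sigma\times\R^d)\big).
\]
Since $G$ is the graph of a function on a subset of $\R^{d+k}$, (D2) gives $\dim Q<d+k$.

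Let $Z$ be the definable set of triples $(x,w,s)$ such that $x\in\Omega\setminus(N\cup R)$, $w\in W$, the function $b_{w,t}$ is differentiable at $x$, the point $s$ is a maximizer in \eqref{eq:rounded}, and $(x,s)\in\Sigma$. Consider the definable map
\[
Z\ni(x,w,s)\longmapsto(x,s,\nabla b_{w,t}(x)).
\]
By Lemma~\ref{lem:env} and $x\notin R$, we have $\nabla b_{w,t}(x)\in D^+\Psi_s(x)\subseteq D^*\Psi_s(x)$. So the map takes values in $Q$. It is also injective. Indeed, $(\nabla b_{w,t}(x),(s-w)/t)\in\partial\Psi(x,s)$, and at a balanced point the first component determines the second, and hence $w$.

Therefore $\dim Z<d+k$, and the projection of $Z$ to the variables $(x,w)$ is null. Since $N\cup R$ is null, Fubini's theorem shows that almost every $w\in W$ has the following property: for almost every $x$, the function $\Psi$ is $C^1$ near $(x,s)$ for every maximizer $s$ in \eqref{eq:rounded}.

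Fix such a $w$. Take a dense sequence $(s_i)$ in $K'$ and put
\[
F_n=\max_{i\le n}\Big\{\Psi_{s_i}-\frac{|s_i-w|^2}{2t}\Big\}\in\FC^Y(X).
\]
Then $F_n\to b_{w,t}$ uniformly. For almost every $x$ and every $n$, we have $\nabla F_n(x)=\nabla\Psi_{s_{i_n}}(x)$ for an active index $i_n$. Each cluster point $s$ of $(s_{i_n})$ is a maximizer in \eqref{eq:rounded}. Near $(x,s)$ the function $\Psi$ is $C^1$, and $\nabla\Psi_s(x)=\nabla b_{w,t}(x)$ by Lemma~\ref{lem:env}. Thus $\nabla F_n\to\nabla b_{w,t}$ almost everywhere, and $b_{w,t}\in\Hard$.

\paragraph{(ii) implies (i).}
Suppose $R$ has positive measure. Choose $x_0\in R$ outside the null sets of all the charts in Proposition~\ref{prop:atlas}. In one of these charts there are $s_0\in O$ and
\[
\xi_0\in D^+\Psi_{s_0}(x_0)\setminus D^*\Psi_{s_0}(x_0).
\]
This chart has $k\ge1$. Indeed, for $k=0$ the Clarke subdifferential at a balanced point is a singleton, which would give $D^+\Psi_{s_0}(x_0)\subseteq D^*\Psi_{s_0}(x_0)$.

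By \eqref{eq:closed}, there is $\delta>0$ such that $\overline B(x_0,\delta)\subset\Omega$, $\overline B(s_0,\delta)\subset O$, and $|\nabla\Psi_s(x)-\xi_0|\ge\delta$ whenever $x$ and $s$ lie in these balls and the gradient exists. Let $\tilde Y=\theta(\overline B(s_0,\delta))$, a compact definable set. Then
\begin{equation}\label{eq:gap}
|\nabla F-\xi_0|\ge\delta\quad\text{almost everywhere on }B(x_0,\delta),\qquad\text{for every }F\in\FC^{\tilde Y}(X).
\end{equation}

We now build a target whose gradient is close to $\xi_0$ near $x_0$. Take $a$ and $A$ from Lemma~\ref{lem:trade} at $(x_0,s_0)$, and put $\eta_0=a+A^\top\xi_0$. Then $(\xi_0,\eta_0)$ is the only element of $\partial\Psi(x_0,s_0)$ with second component $\eta_0$. By (C1), there is $\epsilon\in(0,\delta)$ such that
\begin{equation}\label{eq:near}
(\xi,\eta)\in\partial\Psi(x,s),\quad\max\{|x-x_0|,|s-s_0|,|\eta-\eta_0|\}<\epsilon
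\quad\Longrightarrow\quad|\xi-\xi_0|<\delta/2 .
\end{equation}
For $0<t\le1$, define
\[
q(s)=\eta_0\cdot(s-s_0)+\frac{|s-s_0|^2}{2t},\qquad
f=\max_{|s-s_0|\le\delta}\{\Psi_s-q(s)\}\in\GC^{\tilde Y}(X).
\]
A maximizer $s=s_0+v$ for $f(x_0)$ satisfies
\[
\frac{|v|^2}{2t}\le\Psi(x_0,s_0+v)-\Psi(x_0,s_0)-\eta_0\cdot v .
\]
The right side is $O(|v|)$, so $v\to0$ as $t\to0$. By \eqref{eq:trade} and $\xi_0\in D^+\Psi_{s_0}(x_0)$, the right side is in fact at most $o(|v|)$. Hence $|v|=o(t)$, uniformly over the maximizers.

Fix $t$ so small that all maximizers for $f(x_0)$ satisfy $|s-s_0|<\epsilon t$. By compactness, the same holds for the maximizers for $f(x)$ at all $x$ in some open neighborhood $V\subseteq B(x_0,\epsilon)$ of $x_0$. These maximizers are interior and satisfy $|\nabla q(s)-\eta_0|<\epsilon$. Lemma~\ref{lem:env} and \eqref{eq:near} give $|\nabla f-\xi_0|<\delta/2$ almost everywhere on $V$. With \eqref{eq:gap}, we obtain
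\[
\|\nabla F-\nabla f\|_{L^1(\Omega)}\ge\tfrac12\delta|V|\qquad\text{for every }F\in\FC^{\tilde Y}(X).
\]
This contradicts (ii) and proves the last assertion of the theorem. \qed

\subsubsection{Proof of Theorem~\ref{thm:counter} (Failure for general Lipschitz kernels)}\label{pf:counter}

\paragraph{The kernel.}
Let $M\ge8$ be an even integer, to be fixed later, and put $r_j=M^{-j}$ for $j\ge1$. Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $0$ on $[0,1]\cup[M^2+1,\infty)$, equal to $1$ on $[2,M^2]$, and affine on the two remaining intervals. Define
\[
T_j(x,y)=\operatorname{dist}(x,2r_j\Z)\,\chi\Big(\frac{|x-y|}{r_j}\Big),\qquad
\Phi(x,y)=-|x-y|+\frac1{12}\sum_{j\ge1}T_j(x,y).
\]
Each $T_j$ is $2$-Lipschitz in $x$ and $1$-Lipschitz in $y$, and $0\le T_j\le|x-y|$. It is supported in $\{r_j\le|x-y|\le(M^2+1)r_j\}$. Every point off the diagonal has a neighborhood that meets at most three of these supports. It follows that $\Phi$ is Lipschitz, $\Phi(x,x)=0$ and $\Phi(x,y)\le-\frac34|x-y|$. In particular $0^Y\equiv0$. Moreover, for each $y$ and almost every $x$,
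\begin{equation}\label{eq:slopes}
\Phi_y'(x)\in[\tfrac12,\tfrac32]\ \text{ if }x<y,\qquad
\Phi_y'(x)\in[-\tfrac32,-\tfrac12]\ \text{ if }x>y .
\end{equation}
So every $F$ in the hard layer has $\int_0^1|F'|\ge\frac12$.

Now let $F=\tau^{-1}\log\sum_ie^{\tau(\Phi_{y^i}-p_i)}$, and put $\ell=\min\{1,8/\tau\}$. We will show that
\begin{equation}\label{eq:interval}
\int_I|F'|\,dx\ge\frac{e^{-12}}{100}\,\ell
\end{equation}
for every interval $I=[\alpha,\beta]\subseteq[0,1]$ of length $\ell$. There are at least $1/(2\ell)$ such intervals with disjoint interiors, so the theorem follows with $\kappa=e^{-12}/200$.

The weights $\lambda_i(x)=e^{\tau(\Phi(x,y^i)-p_i-F(x))}$ sum to $1$, and each $\log\lambda_i$ is $3\tau$-Lipschitz. Let $x_*$ be the midpoint of $I$. Put $\mu_i=\lambda_i(x_*)$ and $\mu=\sum_{y^i\in I}\mu_i$. Then
\begin{equation}\label{eq:weights}
e^{-12}\mu_i\le\lambda_i\le e^{12}\mu_i\qquad\text{on }I .
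\end{equation}

\paragraph{Case 1: $\mu\le1/4$.}
Here $I\ne[0,1]$, so $\ell=8/\tau$. By \eqref{eq:slopes}, a branch with $y^i<\alpha$ is larger at $\alpha$ than at $x_*$ by at least $2/\tau$. The same holds at $\beta$ for a branch with $y^i>\beta$. Hence
\[
\tfrac34e^{\tau F(x_*)}\le e^{-2}\big(e^{\tau F(\alpha)}+e^{\tau F(\beta)}\big).
\]
Since $3e^2/8>e$, one of $F(\alpha)$ and $F(\beta)$ exceeds $F(x_*)+1/\tau$. Thus $\int_I|F'|\ge\ell/8$.

\paragraph{Case 2: $\mu>1/4$.}
Choose $k\ge1$ so that $r=r_k$ satisfies $Mr\le\ell<M^2r$. Call $x\in2r\Z$ a \emph{node} if $[x-r,x+r]\subseteq I$. The number of nodes is at most $\ell/(2r)$ and at least $\ell/(2r)-2\ge\ell/(4r)$. Write $\Delta u(x)=u(x+r)+u(x-r)-2u(x)$. By convexity of log-sum-exp,
\begin{equation}\label{eq:jensen}
\int_I|F'|\ \ge\sum_{x\text{ node}}\Delta F(x)\ \ge\ \sum_i\sum_{x\text{ node}}\lambda_i(x)\,\Delta\Phi_{y^i}(x).
\end{equation}

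Fix $y$. Call a node $x$ \emph{bad} for $y$ if the interval $(x-r,x+r)$ contains $y$, a point of $Mr\Z$, or one of the points
\[
y\pm\nu r_j,\qquad1\le j\le k,\quad\nu\in\{1,2,M^2,M^2+1\}.
\]
For each sign and each $\nu$, at most three of these last points lie in $I$. This is because a point with $j\le k-3$ is at distance at least $(M-1)M^2r>\ell$ from all the others. The intervals $(x-r,x+r)$ are disjoint, so the number of bad nodes is at most
\[
1+\Big(\frac\ell{Mr}+1\Big)+24\le\frac{27\,\ell}{Mr}.
\]
At every node, $\Delta\Phi_y\ge-3r$ by \eqref{eq:slopes}. At a node that is not bad, the term $-|x-y|$ contributes $0$, and the terms $T_j(\cdot,y)$ contribute as follows.
\begin{itemize}
\setlength{\itemsep}{1pt}
\item For $j>k$, the function $T_j(\cdot,y)$ vanishes on $r\Z\subseteq2r_j\Z$. So $\Delta T_j=0$.
\item For $j<k$, the function $T_j(\cdot,y)$ is a product of two affine functions on $[x-r,x+r]$, with slopes at most $1$ and $1/r_j$ in absolute value. So $\sum_{j<k}|\Delta T_j|\le\sum_{j<k}2r^2/r_j\le4r/M$.
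\item For $j=k$, we have $T_k(x,y)=0$ and so $\Delta T_k\ge0$. Suppose also that $y\in I$. The interval $(x-r,x+r)$ avoids $y$, $y\pm r$ and $y\pm2r$, so it is disjoint from $[y-2r,y+2r]$. Thus $2r\le|x\pm r-y|\le\ell<M^2r$, which gives $\Delta T_k=2r$.
\end{itemize}
Consequently every node satisfies
\[
\Delta\Phi_y(x)\ge\frac r6\,\mathbf 1_{\{y\in I\}}-\frac r{3M}-4r\,\mathbf 1_{\{x\text{ is bad for }y\}} .
\]
Inserting this bound into \eqref{eq:jensen} and using \eqref{eq:weights}, we get
\[
\int_I|F'|\ \ge\ e^{-12}\mu\,\frac r6\cdot\frac\ell{4r}
-e^{12}\Big(\frac r{3M}\cdot\frac\ell{2r}+4r\cdot\frac{27\,\ell}{Mr}\Big)
\ \ge\ \Big(\frac{e^{-12}}{96}-\frac{109\,e^{12}}M\Big)\ell .
\]
Fix $M$ so large that the last bracket is at least $e^{-12}/100$. This choice does not depend on $F$ or $\tau$, so \eqref{eq:interval} holds in both cases. \qed

\end{document}
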